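# The Exact Price of Convex Regularization for Sparse Multi-Kernel SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for Lasso-type support vector machines (SVMs) rely on a Bernstein condition on the $L_2$ distance to the target. We show that the standard low-noise assumptions of classification cannot replace it, for any convex penalty chosen without the labels.

We consider $M\ge n^2$ rank-one kernels, uniformly bounded predictors, and an $s$-sparse target that attains the Bayes hinge risk, with $s\ge3$ and $s\log M\le n/\log^3n$. Under Massart noise and the variance form of the Bernstein condition, best-subset selection has excess hinge risk $O(s\log M/n)$. The worst-case risk of the best label-free convex penalty has exact order $\sqrt{s\log M/n}$. This holds even if the penalty knows the input distribution and the training inputs, and an oracle chooses its multiplier. Adding the $L_2$ condition with exponent $\kappa>1$ changes the exact order to $(s\log M/n)^{\kappa/(2\kappa-1)}$.

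The square-root barrier holds for every Lipschitz convex loss that vanishes exactly beyond the margin, and it disappears for strictly decreasing losses. For symmetric convex penalties and the functional Lasso, we also prove an $n^{-1/2}$ lower bound on the excess misclassification risk.

## 1 Introduction

Lv, Wang, Liu and Liu [1] study the SVM over a sum of $M$ reproducing kernel Hilbert spaces, with the functional Lasso penalty
$$\sum_m\lambda_m\big(\|f_m\|_n^2+\gamma_m\|f_m\|_{K_m}^2\big)^{1/2}.$$
For rank-one kernels and an $s$-sparse target $f^*$, their excess risk bound has order $(s\log M/n)^{\kappa/(2\kappa-1)}$. It assumes a correlation condition, a sup-norm condition, and the Bernstein condition in *norm form*: the excess risk dominates $\|f-f^*\|_2^{2\kappa}$. Related analyses use similar curvature assumptions [2, 3, 4].

The norm form charges for changing $f$ at points that are classified with room to spare, although the hinge loss ignores those points. Classification theory normally uses the weaker *variance form*, in which the excess risk dominates the second moment of the excess loss [5, 6]. This form suffices for exhaustive search. One would expect a sharper analysis, or a better convex penalty, to make it sufficient for regularized SVMs as well. We prove that this is impossible.

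Our contributions are as follows.

1. We give a lower bound for all label-free convex penalties at once (Theorem 1). Up to a logarithm, it already holds for orthogonal kernels.
2. We match it, logarithm included, for arbitrary bounded dictionaries (Theorem 2). The exponent in [1] is therefore the limit of label-free convex regularization, even on problems where subset selection is polynomially faster.
3. For the usual penalties, the barrier also affects misclassification (Theorem 3).

**Related work.** The closest lower bound is due to Zhang, Wainwright and Jordan [7], who prove a slow rate for coordinate-separable penalties in Gaussian regression with an ill-conditioned design. Other bounds concern the Lasso and seminorm penalties [8], the preconditioned Lasso [9], and proportional asymptotics with Gaussian designs [10]. Theorem 1 allows every convex penalty and arbitrary dependence on the design.

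Unpenalized minimization over a convex hull is known to overfit [11], and our proof forces this overfitting inside a sublevel set of the penalty. The obstruction differs from the inconsistency of convex surrogates under label noise [12], because our target minimizes the surrogate risk over all functions. The losses affected are those with a flat part, the feature that produces few support vectors [13].

The upper bound borrows semi-discrete transport weights [14] and the convex localization argument used in [2].

## 2 Preliminaries

We observe $n$ independent copies of $(X,Y)$, with $Y\in\{\pm1\}$ and $X\sim\rho_X$. The loss $\phi$ is convex, nonincreasing and 1-Lipschitz. We call it **flat** if it is positive on $(-\infty,1)$ and zero on $[1,\infty)$. The hinge loss $(1-t)_+$ is flat. Write $\mathcal E(f)=\mathbb E\phi(Yf(X))$, and let $\mathcal E_n$ be its empirical version.

A **dictionary** consists of $M$ functions with $|g_m|\le16$, defining the kernels $K_m=g_m\otimes g_m$. Put $f_w=\sum_mw_mg_m$. The product of the unit balls of these spaces is $B_M=[-1,1]^M$. Let
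$$\mathcal C=\{w\in B_M:\|f_w\|_\infty\le16\},$$
and let $\mathcal C_s$ consist of its elements with at most $s$ nonzero entries. We identify $w$ with $f_w$ when convenient, and write
$$\mathcal R(f)=\mathcal E(f)-\mathcal E(f^*),\qquad \mathcal R_n(f)=\mathcal E_n(f)-\mathcal E_n(f^*).$$

**Condition 1 (sparse target and Massart noise).** Some $f^*\in\mathcal C_s$ minimizes $\mathcal E$ over all measurable functions, and $|\mathbb E(Y\mid X)|\ge1/c_0$.

**Condition 2 (variance form).** For all $f\in\mathcal C$,
$$\mathbb E[\phi(Yf(X))-\phi(Yf^*(X))]^2\le c_0\mathcal R(f).$$

**Condition 3 (norm form).** For all $f\in\mathcal C$, $\|f-f^*\|_2^{2\kappa}\le c_0\mathcal R(f)$. For $\kappa=\infty$, this condition is void.

Set $q=\kappa/(2\kappa-1)$, with $q=1/2$ when $\kappa=\infty$.

A **label-free convex penalty** is a function $\Omega$ of $w$ with closed convex sublevel sets. It may depend measurably on the dictionary, on $\rho_X$, on $X_1,\dots,X_n$ and on independent randomness. An associated **estimator** on the domain $\mathcal C$ or $B_M$ is any measurable $\hat w$ in that domain such that
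$$\text{no } w \text{ in the domain has }\ \Omega(w)\le\Omega(\hat w)\ \text{ and }\ \mathcal E_n(f_w)<\mathcal E_n(f_{\hat w}).\tag{1}$$
This covers minimizers of $\mathcal E_n+\tau\Omega$, and minimizers of $\mathcal E_n$ subject to $\Omega\le\tau$. The choice of $\tau$ may use the labels and even the true distribution. We write $\hat f=f_{\hat w}$.

## 3 Main Results

**Theorem 1.** *Let $\phi$ be flat and $\kappa=\infty$, or let $\phi$ be the hinge loss and $1<\kappa<\infty$. There are positive constants $c,C,c_0,n_0$, depending only on $\phi$ and $\kappa$, such that the following holds for $n\ge n_0$ and $s\ge3$.*

*(a) Suppose $M\ge n^2$ and $s\log M\le n/\log^3n$. There are a dictionary and a finite family of distributions with a common marginal $\rho_X$, all satisfying Conditions 1–3, with this property. For every label-free convex penalty and every associated estimator on $\mathcal C$, some member of the family gives*
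$$\mathbb P\big\{\mathcal R(\hat f)\ge c\,(s\log M/n)^{q}\big\}\ge c.$$

*(b) For the hinge loss and $s\le n/\log^3n$, the same holds with the bound $c(s/n)^q$ for a dictionary of at most $Cn$ functions that are orthogonal in $L_2(\rho_X)$. Here the domain may be either $\mathcal C$ or $B_M$.*

Part (b) includes the estimator of [1], with no correlation between the kernels.

**Theorem 2.** *Take any dictionary with $M\ge\max(n,s,2)$ and any $\kappa\in[1,\infty]$. For $x>0$, each of the following holds with probability at least $1-e^{-x}$, where $C$ depends only on $c_0$ and $\kappa$.*

*(a) Under Conditions 1 and 2, every minimizer of $\mathcal E_n$ over $\mathcal C_s$ satisfies $\mathcal R(\hat f)\le C(s\log M+x)/n$.*

*(b) There is a convex function $\Omega$, depending only on the dictionary, $s$, $n$ and $\rho_X$, such that under Conditions 1 and 3, every minimizer of $\mathcal E_n+16\,\Omega$ over $\mathcal C$ satisfies*
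$$\mathcal R(\hat f)\le C\big((s\log M+x)/n\big)^q.$$

**Corollary 1.** *In the range of Theorem 1(a), and for a sufficiently large fixed $c_0$, the worst-case expected excess risks over dictionaries and distributions are as follows.*

| Loss | Conditions | Best label-free convex penalty | Best subset |
|---|---|---|---|
| Flat | 1, 2 | $\Theta(\sqrt{s\log M/n})$ | $O(s\log M/n)$ |
| Hinge | 1–3, $\kappa>1$ | $\Theta((s\log M/n)^{q})$ | $O(s\log M/n)$ |
| Strictly decreasing | 1, 2 | $O(s\log M/n)$ | $O(s\log M/n)$ |

The first two rows combine Theorems 1 and 2. In the last row, the slope of $\phi$ is bounded away from zero on $[-16,16]$. Hence Condition 2 implies Condition 3 with $\kappa=1$ and a constant depending on $\phi$.

**Theorem 3.** *Let $\phi$ be the hinge loss. For large $n$, there are a dictionary with $n\le M\le Cn$ and Gram eigenvalues in $[c,C]$, and a distribution satisfying Conditions 1 and 2 with $s=2$, with this property. With probability $1-o(1)$, every minimizer of $\mathcal E_n+\Omega$ over $B_M$ has excess misclassification risk at least $c/\sqrt n$, simultaneously for:*

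1. *all finite convex $\Omega$ invariant under permutations and sign changes of the coordinates;*
2. *all functional Lasso penalties with $\lambda_m,\gamma_m\ge0$ common to the kernels.*

*All constants are absolute.*

The first class contains the $\ell_p$ norms, elastic nets and sorted $\ell_1$ norms, with any tuning. On the same problem, best-subset selection has excess misclassification risk $O(\log n/n)$, by Theorem 2(a) and Zhang's inequality [15].

## 4 Conclusion

For flat losses, the low-noise conditions that accelerate subset selection give label-free convex regularization no worst-case acceleration. The barrier is not computational, since subset selection with $s=3$ solves only $O(M^3)$ three-dimensional problems.

Theorem 1 concerns the surrogate risk of the unclipped estimator. It does not cover label-dependent reweighting or refitting. The misclassification bound is proved only for the penalties in Theorem 3. The penalty in Theorem 2(b) uses $\rho_X$, and we do not claim that it is efficiently computable.

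## Appendix

The argument for Theorem 1 has three steps. We begin with a family of problems in which each group of features is harmless to shrink when it is relevant, but can fit label noise when it is irrelevant. We then rank the problems by the smallest penalty of an accurate solution. For a highly ranked problem, the sublevel set of any accurate solution contains accurate solutions of almost all the others. Finally, we mix those solutions to lower the empirical risk, contradicting (1).

### Proofs

We use symmetrization and contraction [16], and the following standard results. All suprema below reduce to countable ones.

**Lemma 1 (Concentration Theorem [17, 18]).** *Let $Z=\sup_hn^{-1}\sum_ih(Z_i)$, where the $Z_i$ are i.i.d. and each $h$ is centered, bounded in absolute value by $\eta$, and has variance at most $v^2$. Put $\Lambda=v\sqrt{x/n}+\eta x/n$. Each of*
$$Z\le2\mathbb EZ+C\Lambda,\qquad Z\ge\tfrac12\mathbb EZ-C\Lambda$$
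*holds with probability at least $1-e^{-x}$.*

**Lemma 2 ([19]).** *Consider an $N\times m$ matrix with i.i.d. centered entries bounded by 16. With probability at least $1-2e^{-y^2}$, its norm is at most $C(\sqrt N+\sqrt m+y)$. If the entries are signs and $N\ge m$, then with the same probability its singular values lie within $C(\sqrt m+y)$ of $\sqrt N$.*

**Lemma 3 ([20]).** *For independent signs $\sigma_m$ and $y>0$,*
$$\mathbb P\Big\{\sum_m\sigma_mw_m\ge c\inf_{w=w'+w''}\big(|w'|_1+y|w''|_2\big)\Big\}\ge c\,e^{-y^2/c}.$$

The next lemma supplies the noisy part of the construction.

**Lemma 4.** *Let $\phi$ be flat. There are $p\in\{1,2\}$, a symmetric variable $X_0$ with $a=\|X_0\|_\infty\in(0,1]$, and a label $Y_0$, such that:*

- *$\nu=\mathbb P(Y_0X_0<0\mid X_0)$ lies in $[c,1/2-c]$;*
- *some $S\in Y_0\,\partial\phi(Y_0X_0)$ satisfies $\mathbb E(S\mid X_0)=0$;*
- *with $\varrho=|\alpha|+|v|$,*
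$$c\min(\varrho^p,\varrho)\le\mathbb E\big[\phi(Y_0((1+\alpha)X_0+v))-\phi(Y_0X_0)\big]\le C\varrho^p.$$

*For the hinge loss, one can take $p=1$ and $X_0=\pm1$.*

*Proof.* Suppose $\phi$ has a kink at some $a\in(0,1]$. Take $X_0=\pm a$, and choose $\nu/(1-\nu)$ strictly between
$$|\phi'_+(a)/\phi'_-(-a)|\quad\text{and}\quad|\phi'_-(a)/\phi'_+(-a)|.$$
The function $(1-\nu)\phi(z)+\nu\phi(-z)$ then has negative left derivative and positive right derivative at $a$. The claims follow with $p=1$.

Otherwise, $\phi'$ is continuous on $(0,1]$ and $\phi'(1)=0$. Choose $0<a_1<a<1$ with $\phi'(a_1)=\phi'(0+)/2$ and $\phi'(a)=\phi'(0+)/4$. Let $|X_0|$ be uniform on $[a_1,a]$, and set
$$\frac{\nu}{1-\nu}=\frac{\phi'(|X_0|)}{\phi'_-(-|X_0|)}.$$
This gives the first two claims.

The expectation in the third claim is an average of the nonnegative remainders
$$J(z,y)=\phi(z+y)-\phi(z)-\phi'_-(z)y,\qquad |y|\le\varrho.$$
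These increase with $|y|$ on each side of zero, and $\int[J(z,\varrho)+J(z,-\varrho)]\,dz\le\varrho^2$. This proves the upper bound with $p=2$.

For one sign of $X_0$, the margin perturbation on correctly labelled points has constant sign and size at least $a_1\varrho$. Moreover,
$$\int_{a_1}^aJ(z,y)\,dz=\tfrac12\big(\phi'(a)-\phi'(a_1)\big)y^2+o(y^2).$$
This proves the lower bound for small $\varrho$, and convexity extends it. ∎

**The construction.** Fix a small $\theta>0$ and put $\varepsilon=\theta^6$. Until $\theta$ is chosen, $c$ and $C$ depend only on $\phi$ and $\kappa$. The notation $o(1)$ refers to $n\to\infty$ with $\theta$ fixed.

Let $b'=\lfloor(\log_2M)/3\rfloor$ in part (a) of Theorem 1, and $b'=1$ in part (b). Put
$$b=(s-2)b',\qquad \lambda=\sqrt{b/n}\le(\log n)^{-3/2}.$$
Define $\pi$, $t$ and a random variable $V$ as follows.

- If $\kappa=\infty$, set $\pi=\varepsilon\lambda$, $t=1/100$ and $V=0$.
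- If $\kappa<\infty$, set $\pi=1/8$, $t=(\varepsilon\lambda)^{1/(2\kappa-1)}$ and $\mathbb P(V\le v)=v^{2\kappa-1}$ on $[0,1]$.

Finally, put
$$\Delta=t\lambda,\qquad K=\lceil t^2(\varepsilon\Delta)^{-2/p}\rceil,\qquad r=t/\sqrt K.$$
Then $\Delta$ is a constant multiple of $(b/n)^q$. For large $n$, we have $t\le1/100$ and
$$\tfrac12\varepsilon\Delta\le r^p\le\varepsilon\Delta,\qquad \pi r\le\varepsilon\Delta,\qquad r\sqrt{Kb/n}=\Delta,\qquad \lambda^{-1}\le K\le2(\varepsilon\lambda)^{-2}.\tag{2}$$

The input consists of independent components: a uniform block index $\beta\in[b]$, the variable $X_0$, and $K$ identically distributed groups $(Z_l,Z_l')$. Let $L=15-a$ and $W=1+a+V$, and let $\sigma,\sigma'$ be independent signs. Each group has the following law.

| Mode | Value | Probability |
|---|---|---|
| Off | $(0,0)$ | $3/4-2\pi$ |
| Strong | $(L\sigma,\sigma')$ | $1/4$ |
| First weak | $(W\sigma,0)$ | $\pi$ |
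| Second weak | $(0,W\sigma)$ | $\pi$ |

For $T=(k,u)\in[K]\times\{\pm1\}^b$, define
$$f_T=X_0+Z_k+u_\beta Z_k'.$$
Under $P_T$, set $Y=Y_0$ when group $k$ is off, and $Y=\operatorname{sign}f_T$ otherwise. Call the first event the *noisy zone*. Outside it, $Yf_T\ge1$.

Split $[b]$ into $s-2$ segments of length $b'$. The dictionary contains $X_0$, all $Z_l$, and all functions $v_\beta Z_l'1\{\beta\in I\}$, where $I$ is a segment and $v\in\{\pm1\}^I$ has first entry 1. Then $f_T\in\mathcal C_s$.

By (2), the dictionary has at most $6\varepsilon^{-2}n2^{b'}$ elements. In part (a), this is at most $M$ for large $n$, and we pad with zero functions. In part (b), the elements are orthogonal.

Every function in the span has the form
$$f=A_0X_0+\sum_l(A_lZ_l+D_{l\beta}Z_l').$$
Define
$$\varrho_\beta(f)^2=A_0^2+\sum_l(A_l^2+D_{l\beta}^2),\qquad [f]_p=\Big(b^{-1}\sum_\beta\varrho_\beta(f)^p\Big)^{1/p}.$$
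Orthogonality gives $[f]_1\le[f]_2\asymp\|f\|_2$.

Given $T$, let $\mathcal V_k$ be the subspace that does not involve group $k$. Write $f-f_T=e+o_x$, where $e\in\mathcal V_k$ and
$$o_x=-x_0Z_k-x_\beta u_\beta Z_k',\qquad x_0=1-A_k,\qquad x_\beta=1-u_\beta D_{k\beta}.$$
The risk of $f_T+o_x$ on the two weak modes of group $k$ is
$$\Psi(x)=\psi(x_0)+b^{-1}\sum_\beta\psi(x_\beta),\qquad \psi(z)=\pi\,\mathbb E\phi((1-z)W+X_0).$$
The function $\psi$ is nondecreasing and vanishes for $z\le0$. For $\kappa=\infty$, $\psi/\pi$ is a fixed function that is positive for $z>0$. For $\kappa<\infty$,
$$\tfrac1{16}\mathbb E(2z-V)_+\le\psi(z)\le\tfrac18\mathbb E(3z-V)_+\qquad(z\ge0),$$
so $\psi(z)\asymp z_+^{2\kappa}$ on bounded intervals.

**Lemma 5.** *Each $P_T$ satisfies Conditions 1–3 with $f^*=f_T$. For $e\in\mathcal V_k$,*
$$\mathcal R(f_T+e)\le C(\|e\|_2^p+\pi\|e\|_2).\tag{3}$$
*There is also $\delta=\delta(\theta)>0$ such that every $f$ in the domain with $\mathcal R(f)\le\delta\Delta$ satisfies*
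$$[e]_p\le\theta^2r,\quad 0\le x_0\le\theta^2,\quad\|o_x\|_2\le\theta^2,\quad\Psi(x)\le\varepsilon\Delta,\quad\max_{l,\beta}|D_{l\beta}|\le2.\tag{4}$$

*Proof.* By Lemma 4, $f_T$ minimizes the conditional risk in the noisy zone. Elsewhere its loss is zero. This gives Condition 1 and shows that each zone contributes nonnegatively to $\mathcal R$.

For $p=1$, (3) is the Lipschitz bound. For $p=2$, use Lemma 4 in the noisy zone and the Lipschitz bound on the weak modes. On the strong mode, the margin of $f_T$ exceeds 2, so the loss is at most $(|e|-1)_+\le e^2$.

We next establish three inequalities for $f$ in the domain:
$$[e]_p^p\le C\mathcal R(f),\qquad \Psi(x)\le\mathcal R(f)+2\pi[e]_p,\qquad |D_{l\beta}|\le1+[e]_p+15x_0.\tag{5}$$

Given $\beta$, write $e=(A_0-1)X_0+N$. Here $N$ is a sum of independent symmetric variables, with
$$\mathbb EN^2\asymp\sum_{l\ne k}(A_l^2+D_{l\beta}^2),\qquad \mathbb EN^4\le C(\mathbb EN^2)^2.$$
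Lemma 4 and the Paley–Zygmund inequality bound the contribution of the noisy zone below by
$$cb^{-1}\sum_\beta\min\big(\varrho_\beta(e)^p,\varrho_\beta(e)\big).$$
This proves the first inequality when $p=1$. When $p=2$, the domain is $\mathcal C$, on which $\varrho_\beta(e)\le C$, so it follows as well.

For the second inequality, apply Jensen's inequality to $N$ on the weak modes, and use $|A_0-1|\le[e]_p$.

The third is immediate on $B_M$ when $b'=1$. On $\mathcal C$, choosing signs in the strong modes gives
$$a|A_0|+L|A_k|+|D_{l\beta}|\le16=a+L+1,$$
which implies it.

On $\mathcal C$, boundedness of $\varrho_\beta(e)$ also gives $\|e\|_2^2\le C\mathcal R(f)$. The excess loss is at most $|e|$ in absolute value in the noisy zone, and is nonnegative and bounded elsewhere. Condition 2 follows.

If $\kappa<\infty$, then $p=1$, and (5) gives
$$x_0^{2\kappa}+b^{-1}\sum_\beta(x_\beta)_+^{2\kappa}\le C\mathcal R(f),\qquad (x_\beta)_-\le[e]_1+15x_0.$$
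Jensen's inequality now yields Condition 3.

Finally, suppose $\mathcal R(f)\le\delta\Delta$. By (2) and (5), both $[e]_p/r$ and $\Psi(x)/\Delta$ tend to zero as $\delta\to0$, uniformly in $n$. The variables $x_0,x_\beta$ are uniformly bounded. The properties of $\psi$ therefore force $x_0$ and $b^{-1}\sum_\beta(x_\beta)_+^2$ to tend to zero. The last inequality in (5) controls the negative parts and $D_{l\beta}$. This proves (4). ∎

**A direction that fits the noise.** Define auxiliary variables $\xi_i$ as follows. Outside the noisy zone, set $\xi_i=0$. Inside it, set $\xi_i=Y_i$ if $Y_iX_{0i}<0$. For the remaining points, independently set $\xi_i=Y_i$ with probability $\nu/(1-\nu)$, and $\xi_i=0$ otherwise.

Given the inputs and $T$, the $\xi_i$ are independent and symmetric. Also, $Y_i\xi_i\ge0$. Put
$$v_{l\beta}=\theta\lambda\sum_{i:\beta_i=\beta}\xi_iZ'_{il},\qquad F=\frac t{K-1}\sum_{l\ne k}(Z_l+v_{l\beta}Z_l').$$
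Let $\mathcal R_n^0$ be the contribution of the noisy zone to $\mathcal R_n$.

**Proposition 1.** *For small $\theta$, the following hold together under $P_T$ with probability at least $1-\theta^4/10-o(1)$.*

1. *If $e\in\mathcal V_k$ and $[e]_p\le\theta^{3/2}r$, then $|\mathcal R_n(f_T+e)|+|\mathcal R_n^0(f_T+e)|\le C\theta^{3/2}\Delta$.*
2. *If $0\le x_0\le1/8$ and $\max_\beta|x_\beta|\le6$, then $\mathcal R_n(f_T+o_x)\le2\Psi(x)+\varepsilon\Delta$.*
3. *$\mathcal R_n(f_T+4F)\le-c\theta\Delta$.*

The proof is deferred to Appendix B.

### Proof of Theorem 1

Draw $T$ uniformly and independently of the inputs. This is possible because all $P_T$ have the same marginal. Condition on the inputs and the randomness of $\Omega$, so that $\Omega$ is fixed.

For each index $T'$, let $G_{T'}$ be the compact set of points in the domain with excess risk at most $\delta\Delta$ under $P_{T'}$. Choose a minimizer $w_{T'}$ of $\Omega$ on $G_{T'}$. Call the $\lceil\theta^4K2^b\rceil$ indices with the largest values $\Omega(w_{T'})$ *high*, breaking ties in a fixed order. Call the others *low*. The true index is high with probability at least $\theta^4$.

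Let $\bar v_{l\beta}$ be $v_{l\beta}$ clipped to $[-1,1]$. Let $\mu_l$ be the product law on $\{\pm1\}^b$ with means $(\bar v_{l\beta})_\beta$, and put
$$m_l=\mu_l\{u':(l,u')\text{ is high}\}.$$
Given the inputs and $T$, the variables $\bar v_{l\beta}$ are symmetric and independent across blocks. Thus $\mu_l(u')$ has conditional mean $2^{-b}$, and $\sum_{l\ne k}m_l$ has conditional mean at most $2\theta^4K$ for large $n$.

By Chernoff's inequality, every block contains at most $2n/b$ observations with probability $1-o(1)$. On this event, the conditional fourth moment of $v_{l\beta}$ is at most $C\theta^4$. Markov's inequality then gives, with conditional probability at least $1/2$,
$$\frac1K\sum_{l\ne k}\Big(m_l+\frac1b\sum_\beta v_{l\beta}^4\Big)\le C\theta^4.\tag{6}$$
Consequently, with probability at least $\theta^4/3$ for large $n$, the index $T$ is high, (6) holds, and Proposition 1 applies. We show that $\hat w\notin G_T$ on this event.

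Suppose instead that $\hat w\in G_T$. Then $\Omega(\hat w)\ge\Omega(w_T)\ge\Omega(w_{T'})$ for every low $T'$. Form the convex combination
$$w^\circ=(1-t')\hat w+\frac t{K-1}\sum_{l\ne k}\ \sum_{u':(l,u')\text{ low}}\mu_l(u')\,w_{(l,u')},$$
where $t'\le t$ is the total weight of the double sum. It belongs to the domain, and
$$\Omega(w^\circ)\le\Omega(\hat w).\tag{7}$$

Write $f_{w^\circ}-f_T=o_{x^\circ}+F+e^\circ$ with $e^\circ\in\mathcal V_k$. The remainder $e^\circ$ has four parts.

- The $e$-parts of $\hat w$ and of the $w_{(l,u')}$, with their group-$k$ coordinates deleted, contribute at most $\theta^2r$ in $[\cdot]_p$, by (4) and convexity.
- The $o$-parts of the $w_{(l,u')}$ have $L_2$ norm at most $\theta^2$ and are orthogonal for different $l$. They contribute at most $C\theta^2r$.
- The omitted high indices contribute squared $L_2$ norm at most $C(t/K)^2\sum_lm_l^2$.
- Since $|v-\bar v|\le v^2$, clipping contributes squared $L_2$ norm at most $C(t/K)^2b^{-1}\sum_{l,\beta}v_{l\beta}^4$.

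By (6), $[4e^\circ]_p\le C\theta^2r\le\theta^{3/2}r$ for small $\theta$.

Let $\hat x$ and $\hat e$ denote the components of $\hat f-f_T$. Applying (4) to all points in the convex combination gives
$$0\le x_0^\circ\le\hat x_0+2t,\qquad x^\circ_\beta\le(\hat x_\beta)_++3t,\qquad |x_\beta^\circ|\le3.$$
Hence $2x^\circ$ is admissible in Proposition 1(2). Moreover, $\Psi(2x^\circ)\le C\varepsilon\Delta$. For $\kappa=\infty$, this follows from $\Psi(2x^\circ)\le C\pi$. For $\kappa<\infty$, it follows from
$$\Psi(2x^\circ)\le C(\Psi(\hat x)+t^{2\kappa}),\qquad t^{2\kappa}=\varepsilon\Delta.$$

Convexity and Proposition 1 now give
$$\mathcal R_n(f_{w^\circ})\le\tfrac12\mathcal R_n(f_T+2o_{x^\circ})+\tfrac14\mathcal R_n(f_T+4F)+\tfrac14\mathcal R_n(f_T+4e^\circ)\le(-c\theta+C\theta^{3/2})\Delta.$$

On the other hand, $o_{\hat x}$ vanishes in the noisy zone, and the excess loss is nonnegative elsewhere. Therefore
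$$\mathcal R_n(\hat f)\ge\mathcal R_n^0(f_T+\hat e)\ge-C\theta^{3/2}\Delta.$$
For a sufficiently small fixed $\theta$, we obtain $\mathcal E_n(f_{w^\circ})<\mathcal E_n(\hat f)$. Together with (7), this contradicts (1).

Averaging over $T$, some $P_T$ gives $\mathcal R(\hat f)>\delta\Delta$ with probability at least $\theta^4/3$. Finally, $b\asymp s\log M$ in part (a) and $b\asymp s$ in part (b). ∎

### Proof of Theorem 2

Choose a sup-norm $1/n$-net $f_1,\dots,f_N$ of $\mathcal C_s$, contained in $\mathcal C_s$, with $N\le(CMsn)^s$. Put $H=\log(2N)+x\le C(s\log M+x)$. We may assume $H\le n$, since the excess risk is bounded.

**(a)** Condition 2, Bernstein's inequality and a union bound give
$$\mathcal R(f_j)\le2\mathcal R_n(f_j)+CH/n\qquad\text{for all } j.$$
Apply this to a net point nearest to $\hat f$, and use $\mathcal R_n(\hat f)\le0$.

**(b)** Let $\omega=(X_i',\sigma_i)_{i\le n}$ consist of independent draws from $\rho_X$ and independent signs. Write $G_\omega(f)=n^{-1}\sum_i\sigma_if(X_i')$. Choose $z\in\mathbb R^N$ to minimize
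$$\mathbb E\max_j\big(G_\omega(f_j)-z_j\big)+N^{-1}\sum_jz_j.$$
A minimizer exists because this function is continuous, invariant under common shifts, and coercive on $\{\min_jz_j=0\}$. Its one-sided derivative in the direction of decreasing $z_j$ is nonnegative. Hence each $j$ attains the maximum with probability at least $1/N$. Define
$$\Omega(f)=\sup_\omega\Big[G_\omega(f)-\max_j\big(G_\omega(f_j)-z_j\big)\Big].$$
This function is convex and 1-Lipschitz in the sup norm, and $\Omega(f_j)\le z_j$.

Take $f_j$ within $1/n$ of $f^*$. Whenever $j$ attains the maximum,
$$G_\omega(f-f^*)\le\Omega(f)-\Omega(f^*)+2/n\qquad\text{for all }f.\tag{8}$$

Fix $r>0$ and put $\Lambda=r\sqrt{H/n}+H/n$. Let $\mathcal G\subset\mathcal C$ be a nonempty set on which $\|f-f^*\|_2\le r$ and $\Omega(f)-\Omega(f^*)\le y$. The event in (8) intersects the lower-tail event of Lemma 1 taken at level $\log(2N)$. Thus
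$$\mathbb E\sup_{f\in\mathcal G}G_\omega(f-f^*)\le2y+C\Lambda.\tag{9}$$
Applied to a singleton, (9) shows that $\Omega(f)-\Omega(f^*)\ge-C\Lambda$ whenever $f\in\mathcal C$ and $\|f-f^*\|_2\le r$.

Now take $y=C_1\Lambda$, and let $\mathcal G$ consist of all $f\in\mathcal C$ satisfying the two constraints. Symmetrization, contraction, (9) and Lemma 1 give, with probability at least $1-e^{-x}$,
$$\sup_{\mathcal G}(\mathcal R-\mathcal R_n)\le8y+C_2\Lambda,$$
where $C_2$ does not depend on $C_1$. Choose $C_1=C_2$.

By convexity, every $f$ on the segment from $f^*$ to $\hat f$ has penalized objective at most that of $f^*$. If such an $f$ lies in $\mathcal G$, then
$$\mathcal R(f)+16\big(\Omega(f)-\Omega(f^*)\big)\le9y.$$
It follows that $\Omega(f)-\Omega(f^*)<y$ and $\mathcal R(f)\le C_3\Lambda$.

For $\kappa<\infty$, choose $r=C_4(H/n)^{1/(4\kappa-2)}$ with $C_4$ large enough that $r^{2\kappa}>c_0C_3\Lambda$. Condition 3 then gives $\|f-f^*\|_2<r$. For $\kappa=\infty$, choose $r=33$, which makes this automatic.

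Neither constraint can become tight along the segment. By continuity, $\hat f\in\mathcal G$, and $\mathcal R(\hat f)\le C_3\Lambda\le C(H/n)^q$. ∎

### Proof of Theorem 3

Let $\pi=c_1/\sqrt n$ and $K=C_1n$, where $C_1$ is a large integer and $c_1$ is small. The dictionary consists of $g_0$, $g_1$ and $K$ null features. With $\sigma$ a random sign, use three zones.

| Probability | $(g_0,g_1)$ | Null features | Label |
|---|---|---|---|
| $1/2$ | $(\sigma,0)$ | Independent signs | $\sigma$, flipped with probability $1/4$ |
| $1/2-\pi$ | $(3\sigma,-\sigma)$ | $0$ | $\sigma$ |
| $\pi$ | $(-\sigma,2\sigma)$ | $0$ | $\sigma$ |

The target $f^*=g_0+g_1$ satisfies Condition 1. In the first zone, the conditional excess risk is at least $|f-f^*|/4$. Elsewhere, the excess loss is nonnegative. This gives Condition 2.

The null features have variance $1/2$ and are orthogonal to all others. The Gram matrix of $(g_0,g_1)$ converges to a matrix with diagonal $(5,1/2)$ and off-diagonal entry $-3/2$. Thus the eigenvalues are bounded as claimed.

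With probability $1-o(1)$, the following all hold.

- The third zone contains at most $2\pi n$ observations.
- The set $I$ of flipped observations has size at least $n/10$.
- The matrix of null features in the first zone has singular values in $[\frac34\sqrt K,2\sqrt K]$, by Lemma 2.
- For the null features, $\max_m|n^{-1}\sum_{i\in I}Y_ig_m(X_i)|=o(1)$, by Hoeffding's inequality.
- Every null feature has $\|g_m\|_n\le2\|g_1\|_n$.

Suppose a minimizer $w$ has excess misclassification risk below $\pi/2$. Let $N=\sum_{m\ge2}w_mg_m$, viewed in the first zone. The first and third zones force
$$w_0>0,\qquad w_1>w_0/2,\qquad \mathbb P(N>w_0)\le2\pi.$$
At most two null coefficients can have $|w_m|\ge w_1$, since three would give $\mathbb P(N>w_0)\ge1/16$.

By optimality, there are $\alpha_i\in[0,1]$, equal to 1 whenever $Y_if_w(X_i)<1$, such that
$$\zeta_m=n^{-1}\sum_i\alpha_iY_ig_m(X_i)$$
defines a subgradient at $w$ of $\Omega$ plus the indicator of $B_M$. Only the third zone contributes positively to $\zeta_1$, so $\zeta_1\le4\pi$.

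For a null feature with $|w_m|<w_1$, we have $|\zeta_m|\le2\zeta_1$. For the functional Lasso, this follows by comparing the two $\ell_1$ weights. For a symmetric penalty, replace $(w_1,w_m)$ by $(|w_m|,w_1\operatorname{sign}\zeta_m)$, with $\operatorname{sign}0=1$. The subgradient inequality then gives $(w_1-|w_m|)(|\zeta_m|-\zeta_1)\le0$.

Let $\alpha'$ be the restriction of $\alpha$ to the first zone. The two exceptional columns contribute at most $2|\alpha'|_2^2/n$ to $\sum_{m\ge2}\zeta_m^2$. For $C_1\ge32$, the singular value bound therefore yields
$$\frac{K|\alpha'|_2^2}{2n^2}\le K(8\pi)^2,\qquad\text{so}\qquad|\alpha'|_2^2\le128c_1^2n.$$
Thus all but $128c_1^2n$ flipped observations have margin at least 1. Call this set $I'$. On it, $Y_iN(X_i)\ge1+w_0$.

Define $v_m=n^{-1}\sum_{i\in I'}Y_ig_m(X_i)$ for the null features. For small $c_1$,
$$\sum_{m\ge2}w_mv_m\ge w_0/20,\qquad |v|_2\le2\sqrt{C_1},\qquad |v|_\infty\le128c_1^2+o(1).$$

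Apply Lemma 3 with $y\to\infty$ slowly enough that $ce^{-y^2/c}>2\pi$. The null coefficients split as $w'+w''$, with $|w'|_1+y|w''|_2\le Cw_0$ for an absolute constant $C$. Consequently,
$$\sum_{m\ge2}w_mv_m\le Cw_0\big(128c_1^2+o(1)\big).$$
This is a contradiction when $c_1$ is small. ∎

## Appendix B: Proof of Proposition 1

**Part 1.** Suppose $p=1$, so that $K\ge n/b\ge\log^3n$. With probability $1-o(1)$, every block has $n_\beta\le2n/b$ observations. Apply Lemma 2 separately to the columns $X_0$, $(Z_l)_l$ and $(Z_l')_l$. With probability $1-o(1)$, the feature matrix of every block has norm at most $C\sqrt K$. Hence
$$\frac1n\sum_i|e(X_i)|\le\frac Cn\sum_\beta\sqrt{n_\beta K}\,\varrho_\beta(e)\le C\sqrt{Kb/n}\,[e]_1.$$
The Lipschitz property and (2) prove the claim.

Suppose $p=2$, and put $\rho=\theta^{3/2}r$. The space $\mathcal V_k$ has dimension at most $2Kb$. On the ball in question, $\|e\|_2\le C\rho$ and $\|e\|_\infty\le C\sqrt{Kb}\,\rho$.

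Symmetrization and contraction bound the expected uniform deviation of either process from its mean by $C\rho\sqrt{Kb/n}$. Since $K\ge\log n$, Lemma 1 at level $\log n$ gives the same bound with probability $1-o(1)$. It equals $C\theta^{3/2}\Delta$. Both means lie in $[0,C\varepsilon\Delta]$, by (2) and (3).

**Part 2.** The function $o_x$ vanishes in the noisy zone. On the strong mode, the margin of $f_T+o_x$ is at least $14\cdot\frac78-7-1>1$. Its excess loss is therefore nonnegative and bounded, with mean $\Psi(x)$.

The admissible $x$ have a sup-norm $\lambda^2$-net of size at most $(C/\lambda^2)^{b+1}$. Bernstein's inequality and a union bound give, with probability $1-o(1)$,
$$\mathcal R_n(f_T+o_x)\le2\Psi(x)+C\lambda^2\log(1/\lambda)+C\log n/n$$
uniformly in $x$. The last two terms are $o(\Delta)$, because $q<1$ and $\lambda\to0$.

**Part 3.** Let $F_i$ be $F$ with observation $i$ deleted from the sums defining $v_{l\beta}$. Then
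$$F(X_i)=\theta\Delta\,\xi_i\chi_i+F_i(X_i),\qquad \chi_i=\frac1{K-1}\sum_{l\ne k}(Z'_{il})^2\le9.$$
By convexity, $\mathcal R_n(f_T+4F)\le(U_1+U_2)/2$. Here $U_1$ and $U_2$ are the average loss changes caused by adding $8\theta\Delta\xi_i\chi_i$ and $8F_i(X_i)$, respectively, to $f_T(X_i)$.

Every term of $U_1$ is nonpositive, because $Y_i\xi_i\ge0$. At a flipped observation, the margin is negative and $Y_i\xi_i=1$. Since $\phi$ has slope at most $-c$ below $1/2$, that term is at most $-c\theta\Delta\chi_i$. The bounded i.i.d. variables $\chi_i1\{i\text{ is flipped}\}$ have mean at least $c$. Thus $U_1\le-c\theta\Delta$ with probability $1-o(1)$.

For $U_2$, let $S_i$ be the score from Lemma 4 in the noisy zone, and zero elsewhere. The subgradient inequality gives
$$U_2=\frac8n\sum_iS_iF_i(X_i)+J,\qquad J\ge0.$$
The function $F_i\in\mathcal V_k$ is independent of observation $i$, and $\mathbb E\|F_i\|_2^2\le Cr^2$. The first term has mean zero. By (2) and (3),
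$$\mathbb EJ=\mathbb E\,\mathcal R(f_T+8F_1)\le C\varepsilon\Delta.$$
Markov's inequality gives $J\le C\varepsilon\theta^{-4}\Delta=C\theta^2\Delta$, except with probability $\theta^4/10$.

It remains to control the linear term. Write $F_i(X_i)=h_i+\sum_{j\ne i}h_{ij}\xi_j$, where
$$h_i=\frac t{K-1}\sum_{l\ne k}Z_{il},\qquad h_{ij}=\frac{t\theta\lambda}{K-1}1\{\beta_i=\beta_j\}\sum_{l\ne k}Z'_{il}Z'_{jl}.$$
Independence gives $\mathbb E(h_i^2+\sum_{j\ne i}h_{ij}^2)\le Cr^2$. Given the inputs, the variables $S_i$ and $S_i\xi_j$ with $i\ne j$ are mutually orthogonal, except for the pairs $S_i\xi_j$ and $S_j\xi_i$. The linear term therefore has second moment at most
$$Cr^2/n=C\Delta^2/(Kb)=o(\Delta^2).$$

Combining the estimates gives $\mathcal R_n(f_T+4F)\le(-c\theta+C\theta^2+o(1))\Delta$, which proves part 3 for small $\theta$. ∎

## References

[1] S. Lv, J. Wang, J. Liu, Y. Liu. Improved learning rates of a functional Lasso-type SVM with sparse multi-kernel representation. *NeurIPS*, 2021.

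[2] B. Tarigan, S. van de Geer. Classifiers of support vector machine type with ℓ1 complexity regularization. *Bernoulli*, 2006.

[3] V. Koltchinskii, M. Yuan. Sparsity in multiple kernel learning. *Ann. Statist.*, 2010.

[4] P. Alquier, V. Cottet, G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 2019.

[5] P. Bartlett, S. Mendelson. Empirical minimization. *Probab. Theory Related Fields*, 2006.

[6] I. Steinwart, C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.*, 2007.

[7] Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.

[8] P. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[9] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

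[10] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

[11] G. Lecué, S. Mendelson. Aggregation via empirical risk minimization. *Probab. Theory Related Fields*, 2009.

[12] P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. *Mach. Learn.*, 2010.

[13] P. Bartlett, A. Tewari. Sparseness vs estimating conditional probabilities: some asymptotic results. *JMLR*, 2007.

[14] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

[15] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 2004.

[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

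[18] T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 2005.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[20] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.
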